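\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\Mn}{\mathsf M_n(\eps)}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{How small can a linear model of a polynomial ODE be\\ under a logarithmic-norm bound?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boreale and Collodi certify Carleman truncations of polynomial ODEs with an equilibrium at the origin, using the $\ell^\infty$ logarithmic norm and an a priori trajectory bound. In $n$ variables, their certificate for accuracy $e^{-L}$ requires a linear model of dimension of order $L^n$. We determine how far this can be lowered under the same hypotheses, for one degree-one observable on the certified time horizon. A rational Krylov reduction of the truncation reaches dimension $O(nL(\log L+\log^2n))$, however stiff the system is. Conversely, for $n\ge3$ and sufficiently large $L\ge\log^8n$, there is a quadratic system for which every linear model needs dimension $\Omega(nL\log L)$. The worst-case dimension is thus determined up to a constant factor when $\log L\ge\log^2n$. The choice of norm is essential: with the Euclidean logarithmic norm and fixed $n\ge5$, the worst-case dimension is at least of order $(L/\log L)^{\lfloor(n-1)/2\rfloor}$.
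\end{abstract}

\section{Introduction}\label{sec:intro}

Reachable sets are much easier to enclose for linear differential equations than for nonlinear ones. One therefore tries to replace a nonlinear system by a single linear model, valid for a whole set of initial states, with a certified error. \emph{Carleman linearization} does this for polynomial systems, by taking the monomials of degree at most $D$ as new variables. Its drawback is the dimension of the model.

Boreale and Collodi~\cite{BC26} bound the error of this construction, for a degree-one observable, in terms of five quantities. These are the degree of the vector field, the $\ell^\infty$ logarithmic norm of its linear part, the size of its nonlinear coefficients, a bound on the trajectory, and the time horizon. They compare error bounds at a fixed \emph{budget} $M$, the dimension of the linear model. Their bound is geometric in $D$, but $M=\binom{n+D}{n}-1$. For fixed $n$, certifying accuracy $\eps=e^{-L}$ thus takes a budget of order $L^n$.

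We ask what the smallest budget is when the same five quantities are given and \emph{any} linear model is allowed. The difficulty is that a logarithmic norm does not bound the size of a matrix. The linear part may be arbitrarily stiff, far from normal, and oscillatory on many time scales, and the nonlinearity mixes these scales.

We show that, on the horizon certified in~\cite{BC26}, a budget of $O(nL(\log L+\log^2n))$ always suffices. The number of variables moves from the exponent to a factor. We also show that this cannot be improved much. For $n\ge3$ and sufficiently large $L\ge\log^8n$, the worst-case budget is $\Omega(nL\log L)$, even for models with arbitrary nonlinear liftings.

The saving comes from the particular logarithmic norm used in~\cite{BC26}. A real matrix with bounded $\ell^\infty$ logarithmic norm must use many variables to sustain a fast, weakly damped oscillation, and it cannot reuse them on a distant time scale. We prove this as a scale-by-scale resolvent estimate. Under the Euclidean logarithmic norm, two variables suffice for each oscillation, and we show that an exponent proportional to $n$ is then unavoidable.

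\paragraph*{Related Work.}
Error bounds for Carleman truncations are given by Forets and Pouly~\cite{FP}, by Amini, Zheng, Sun and Motee~\cite{AZSM}, and, for quantum algorithms, in~\cite{Liu,Costa}. Like those of~\cite{BC26}, they concern the full truncation. Krylov reduction of Carleman systems is an established idea~\cite{BS,Bor18}, and it underlies the reachability algorithm CKR~\cite{BC22}. Das, Pandita, Varetto and Wang~\cite{DPVW} analyze contour-integral representations of the truncated evolution for quadratic systems. They also use the identity, which we need below, between the truncation and a Taylor polynomial of the flow. We know of no earlier bound on the reduced dimension that is polynomial in both $n$ and $L$ and uniform over the class of~\cite{BC26}.

Our lower bounds are bounds on Kolmogorov widths, the usual benchmark in model reduction; see~\cite{UG} for linear systems. Endo~\cite{Endo} proves exponential lower bounds for linearizations of the Allen--Cahn equation. They concern other requirements, such as evolving distributions or predicting over growing horizons.

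The sector containing the spectrum of a Markov generator goes back to Dmitriev and Dynkin~\cite{DD}, and our resolvent estimate starts from their idea of studying the convex hull of the entries of an eigenvector. Szehr~\cite{Szehr} bounds resolvents of power-bounded matrices in terms of their eigenvalues. The approximation step uses classical tools: rational interpolation at reflected poles~\cite{Walsh}, rational Krylov spaces~\cite{Guettel}, and the Hankel bound on impulse responses~\cite{GCP}.

\paragraph*{Structure of the paper}
Section~\ref{sec:prel} defines linear models. Section~\ref{sec:main} states the results and outlines the arguments. Section~\ref{sec:ex} describes the hard systems and compares the bounds. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:concl} lists open questions.

\section{Carleman Linearization and Linear Models}\label{sec:prel}

Consider a real polynomial system
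\[
\dot x=f(x)=F_1x+f_{\ge2}(x),\qquad (f_{\ge2})_i(x)=\sum_{2\le|\gamma|\le p}c_{i\gamma}x^\gamma,\qquad x\in\R^n,
\]
with solution $x(t;x_0)$, and an observable $v^Tx$. Let $\alpha(x)$ list the monomials of degrees $1,\dots,D$. Differentiating $\alpha$ along $f$ and dropping the terms of degree above $D$ gives $A\alpha$, where $A$ is the \emph{truncated Carleman matrix}. With $v$ padded by zeros, the truncation predicts
\[
y_D(t;x_0):=v^Te^{At}\alpha(x_0).
\]
The matrix $A$ is block triangular by degree, and its diagonal blocks are induced by $F_1$. Each eigenvalue of $A$ is therefore a sum of at most $D$ eigenvalues of $F_1$.

More generally, a \emph{linear model of dimension $M$} on a set $X$ of initial states consists of a matrix $H\in\R^{M\times M}$, a vector $\tilde v\in\R^M$, and an arbitrary \emph{lifting} $\phi:X\to\R^M$. It has \emph{accuracy $\eps$} on $[0,T]$ if
\[
\bigl|v^Tx(t;x_0)-\tilde v^Te^{Ht}\phi(x_0)\bigr|\le\eps\qquad(x_0\in X,\ 0\le t\le T).
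\]
This covers Carleman truncations, with or without a preliminary reduction to quadratic form, their Krylov projections, and finite Koopman models.

\section{Statement and Overview of the Main Results}\label{sec:main}

\subsection{Notation and set up}

An unmarked norm is the $\ell^\infty$ norm or the matrix norm it induces. The two logarithmic norms are
\[
\mu_\infty(F)=\max_i\Bigl(F_{ii}+\sum_{l\ne i}|F_{il}|\Bigr),\qquad \mu_2(F)=\lambda_{\max}\bigl((F+F^T)/2\bigr).
\]
Fix \emph{data} $p\ge2$, $\mu\in\R$ and $C_2,R,T>0$. Unless stated otherwise, constants, including those in $O(\cdot)$, depend only on the data. Let $\mathcal F_n$ be the class of vector fields as above with
\[
\mu_\infty(F_1)\le\mu,\qquad \max_i\sum_\gamma|c_{i\gamma}|\le C_2 .
\]
Let $X(f)$ be the set of $x_0$ whose solution exists and satisfies $\|x(t;x_0)\|\le R$ on $[0,T]$. Accuracy always refers to $X(f)$ and $[0,T]$, and we write $L:=\log(1/\eps)$.

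The \emph{optimal budget} $\Mn$ is the least $M$ such that, for every $f\in\mathcal F_n$ and every $\|v\|_1\le1$, there is a linear model of accuracy $\eps$ and dimension at most $M$.

Put $h=p-1$ and $\rho=hC_2\int_0^Te^{\max(\mu,h\mu)s}\,ds$. Theorem~2 of~\cite{BC26}, in the form derived in the proof of its Corollary~1, gives
\begin{equation}\label{eq:BC}
|v^Tx(t;x_0)-y_D(t;x_0)|\le\rho\,R^{D+1}\max(R,1)^{h-1}\sum_{j=\lceil D/h\rceil-1}^{D-1}\rho^j
\end{equation}
for $x_0\in X(f)$, $t\in[0,T]$ and $\|v\|_1\le1$. The right side is nondecreasing in $p$, $\mu$ and $C_2$, so the bound holds on all of $\mathcal F_n$. It decays geometrically in $D$ under the condition
\begin{equation}\label{eq:H}
R\max(\rho,\rho^{1/h})<1,
\end{equation}
which defines the \emph{certified horizon}.

\subsection{Statement of the results}

\begin{theorem}[Upper bound]\label{thm:up}
Assume \eqref{eq:H}. For all $n\ge2$ and $L\ge2$,
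\[
\Mn=O\bigl(nL(\log L+\log^2n)\bigr).
\]
One can take $\phi=W\alpha$, where $W$ is a matrix and $D=O(L)$. The pair $(H,\tilde v)$ depends only on $F_1$, $\eps$ and the data.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:low}
There are an absolute constant $c>0$ and a constant $L_0$ such that, for all $n\ge3$ and $L\ge\max(L_0,\log^8n)$,
\[
\Mn\ge c\,nL\log L .
\]
This dimension is needed for a coordinate of a quadratic system with $\|F_1\|=(nL)^{O(1)}$.
\end{theorem}

\begin{corollary}[Optimal budget]\label{cor:opt}
Assume \eqref{eq:H}. There is a constant $L_0$ such that, for all $n\ge3$ and $L\ge L_0$,
\[
\Omega(\log^{-9}n)\le\frac{\Mn}{nL\log L}\le O(\log^2n).
\]
If also $\log L\ge\log^2n$, then $\Mn=\Theta(nL\log L)$.
\end{corollary}

\begin{theorem}[Euclidean logarithmic norm]\label{thm:euc}
Replace $\mu_\infty$ by $\mu_2$ in the definition of $\mathcal F_n$. There is a constant $c'>0$ such that, for $n\ge5$ and all $L$ sufficiently large in terms of $n$ and the data, the optimal budget is at least
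\[
\Bigl(\frac{c'L}{n^2\log L}\Bigr)^{\lfloor(n-1)/2\rfloor}.
\]
This holds already for quadratic systems whose linear part is a normal matrix.
\end{theorem}

\begin{remark}[Scope]\leavevmode
\begin{enumerate}
\item The lower bounds are worst-case statements, and the hard system depends on $\eps$. This is necessary. For one fixed system, analyticity in time allows approximation by polynomials in $t$ of degree proportional to $L$, with a constant that depends on $\|F_1\|$.
\item The lower bounds use only that the outputs of the model lie in an $M$-dimensional subspace of $C[0,T]$. They apply to time-varying linear models as well.
\item The budget counts the dimension of the system that is propagated. We do not claim that $W$ is cheap to compute or well conditioned.
\end{enumerate}
\end{remark}

\subsection{Proof overview}

\begin{enumerate}
\item \textbf{Resolvent estimate.} We embed $F_1-\mu I$ in a Markov generator $Q$. If $m$ singular values of $Q$ are polynomially close to $\omega$, we show that $\|(\ii\omega-Q)^{-1}\|=O((m+1)/\omega)$. At that scale, the spectrum then stays at an angle of order at least $1/(m+1)$ from the imaginary axis.
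\item \textbf{Tree expansion.} Duhamel's formula writes $y_D$ as a superposition of exponentials, with exponents near sums of $D$ points of the region found in step~1.
\item \textbf{Rational approximation.} After a shift, these exponents are covered by $O(n\log(nD))$ discs, each small compared with its distance from the imaginary axis. One multiple pole per disc gives the reduced model.
\item \textbf{Lower bounds.} One bilinear equation generates a long arithmetic progression of exponents. Any accurate model must approximate each of the corresponding exponentials, and many of them are quantitatively independent.
\end{enumerate}

\section{Examples and comparison}\label{sec:ex}

Both hard systems have the same form. Put $\mu^-=\min(\mu,0)$ and $a=1+|\mu|+1/T$. Given a real $m\times m$ matrix $Z$ and integers $r\ge1$, $K\ge2$, consider
\begin{equation}\label{eq:test}
\dot u^{(j)}=K^jZu^{(j)}\quad(0\le j<r),\qquad
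\dot w=\mu^-w+\frac{C_2}{r}\,w\sum_{j=0}^{r-1}u^{(j)}_1,
\end{equation}
with observable $w$. This uses $rm+1$ variables. Any remaining variables obey $\dot x_i=\mu^-x_i$ and start at zero. The nonlinear coefficients sum to $C_2$.

\subsection{Example 1: signed cycles}

Let $S(u_1,\dots,u_m)=(u_2,\dots,u_m,-u_1)$ and $Z=a\bigl(m^2(S-I)-I\bigr)$. Then $\mu_\infty(K^jZ)\le-a\le\mu$, so the system belongs to $\mathcal F_n$. The vector $(e^{\ii\pi(l-1)/m})_{l=1}^m$ is an eigenvector of $Z$, with eigenvalue $\lambda=a\bigl(m^2(e^{\ii\pi/m}-1)-1\bigr)$. It satisfies
\begin{equation}\label{eq:cycle}
a\le-\Re\lambda\le6a,\qquad 2ma\le|\lambda|\le5ma .
\end{equation}
So $m$ variables give a ratio $|\lambda|/|\Re\lambda|$ of order $m$.

\subsection{Example 2: damped rotations}

Let $m=2$ and
\[
Z=a\begin{pmatrix}-1&K^r\\-K^r&-1\end{pmatrix}.
\]
The linear part of \eqref{eq:test} is normal and has $\mu_2\le\mu$. The vector $(1,\ii)^T$ is an eigenvector of $Z$, with eigenvalue $\lambda=a(-1+\ii K^r)$. Here two variables give an arbitrarily large ratio.

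\subsection{Discussion}

The table compares the budgets for fixed $n$ as $L\to\infty$. The first two rows assume \eqref{eq:H}, and a subscript $n$ allows the constant to depend on $n$.
\begin{center}
\begin{tabular}{llll}
\toprule
Model & Norm & Budget & Source\\
\midrule
Carleman truncation, certified by \eqref{eq:BC} & $\mu_\infty$ & $\Theta_n(L^n)$ & \cite{BC26}\\
Best linear model, $n\ge3$ & $\mu_\infty$ & $\Theta(nL\log L)$ & Cor.~\ref{cor:opt}\\
Best linear model, $n\ge5$ & $\mu_2$ & $\Omega_n\bigl((L/\log L)^{\lfloor(n-1)/2\rfloor}\bigr)$ & Th.~\ref{thm:euc}\\
\bottomrule
\end{tabular}
\end{center}
Equivalently, at a large budget $M$ the bound \eqref{eq:BC} is $\exp(-\Theta(nM^{1/n}))$, whereas the best possible worst-case error under the same hypotheses is $\exp(-\Theta(M/(n\log M)))$.

\section{Proofs}\label{sec:proofs}

\subsection{A scale-by-scale resolvent estimate}

In this subsection all constants are absolute. Let $Q$ be an $N\times N$ \emph{Markov generator}, $N\ge2$: its off-diagonal entries are nonnegative and its rows sum to zero. For $q>0$, the matrix $P_q=q(q-Q)^{-1}$ is stochastic, and $P_qQ=QP_q=q(P_q-I)$. Put
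\[
G_q:=P_q^2-P_q=q^{-1}P_qQP_q,\qquad \|G\|_*:=\sum_l\max_j|G_{jl}| .
\]

\begin{lemma}[Cost of an oscillation]\label{lem:rot}
There are $c_0,\delta_0\in(0,1)$ with the following property. Let $0<\delta\le\delta_0$ and $\omega>0$. If some $u\in\C^N$ has $\|u\|=1$ and $\|Qu-\ii\omega u\|\le\delta\omega$, then $\|G_{\omega/\delta}\|_*\ge c_0/\delta$.
\end{lemma}

\begin{proof}
Rescale so that $\omega=1$, and write $P=P_{1/\delta}$ and $G=G_{1/\delta}$. Let
\[
\varphi(\theta)=\max_l\Re(e^{-\ii\theta}u_l).
\]
This function is continuous, periodic and piecewise smooth, with maximum $1$. If it is differentiable at $\theta$ and $j$ attains the maximum, then $e^{-\ii\theta}u_j=\varphi(\theta)+\ii\varphi'(\theta)$. Since $Q$ is a generator, $\Re(e^{-\ii\theta}(Qu)_j)\le0$. The hypothesis then gives $\varphi'(\theta)\ge-\delta$. Hence
\[
\varphi\ge1-2\pi\delta,\qquad \int_0^{2\pi}|\varphi'|\le4\pi\delta .
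\]

Let $\eta=\kappa\delta$. The constant $\kappa\ge320$ is chosen below, and $\delta_0$ is then taken small enough that, in particular, $\eta\le1/100$. The circle contains $J\ge\pi/(20\eta)$ disjoint open arcs of length $20\eta$. On at least half of them, $\int|\varphi'|\le8\pi\delta/J\le160\eta\delta$. Fix such an arc. Its central subarc of length $2\eta$ contains a point $\theta$ of differentiability with $|\varphi'(\theta)|\le80\delta$. Also $\varphi(\theta\pm\eta)\le\varphi(\theta)+\eta^2/2$.

Write $e^{-\ii\theta}u_l=\varphi(\theta)-\Delta_l+\ii b_l$, with $\Delta_l\ge0$ and $b_l$ real. By the definition of $\varphi(\theta\pm\eta)$,
\[
(\varphi(\theta)-\Delta_l)\cos\eta+|b_l|\sin\eta\le\varphi(\theta)+\eta^2/2,
\]
so $|b_l|\le2(\Delta_l+\eta^2)/\eta$. With $E=\{l:\Delta_l\le\eta^2\}$ we get
\begin{equation}\label{eq:cap}
|b_l|\le4\eta\quad(l\in E),\qquad |b_l|\le4\Delta_l/\eta\quad(l\notin E).
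\end{equation}
For $l\in E$ we have $\varphi(\theta)-\Delta_l\ge1/2$. Thus $\arg u_l$ is within $8\eta$ of $\theta$ and lies in the arc. The sets $E$ of different arcs are therefore disjoint.

From $P=I+\delta PQ$ we get $Pu=u+\ii\delta Pu+O(\delta^2)$, and hence
\[
P^ku=(1+\ii k\delta)u+O(\delta^2)\qquad(k=1,2).
\]
Multiply by $e^{-\ii\theta}$ and take a row $j$ with $\Delta_j=0$. The real and imaginary parts give
\[
(P^k\Delta)_j=k\delta\varphi'(\theta)+O(\delta^2)=O(\delta^2),\qquad
(P^kb)_j=\varphi'(\theta)+k\delta\varphi(\theta)+O(\delta^2),
\]
with constants independent of $\kappa$. For small $\delta_0$ it follows that $(Gb)_j\ge\delta/2$. Since $|G|\le P+P^2$ entrywise, \eqref{eq:cap} yields
\[
\frac\delta2\le4\eta\sum_{l\in E}|G_{jl}|+\frac4\eta\bigl((P+P^2)\Delta\bigr)_j
=4\kappa\delta\sum_{l\in E}|G_{jl}|+O(\delta/\kappa).
\]
Choose $\kappa$ so that the last term is at most $\delta/4$. Then $\sum_{l\in E}|G_{jl}|\ge1/(16\kappa)$. Summing over at least $\pi/(40\kappa\delta)$ disjoint sets $E$ proves the claim.
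\end{proof}

\begin{lemma}[Variables available at one scale]\label{lem:rank}
Let $\Lambda=100N^2$, and suppose that $Q$ has $m$ singular values in $[q/\Lambda,q\Lambda]$, counted with multiplicity. Then $\|G_q\|_*\le3m+1$. If $m=0$, then $\|(\zeta-Q)^{-1}\|\le4/q$ for $q\le|\zeta|\le2q$.
\end{lemma}

\begin{proof}
Write $P=P_q$. Split the singular value decomposition as $Q=Q_-+Q_0+Q_+$, according to whether the singular value is below, in, or above the interval. Then $Q_+=QQ_+^\dagger Q$, where $\dagger$ denotes the pseudoinverse. We have $\|PQ\|\le2q$, and the induced $\ell^\infty$ norm is at most $\sqrt N$ times the spectral norm. So $G^0=q^{-1}PQ_0P$, which has rank at most $m$, satisfies
\[
\|G_q-G^0\|\le q^{-1}\|Q_-\|+4q\|Q_+^\dagger\|\le\frac{5\sqrt N}{\Lambda}\le\frac1{20N}.
\]
In particular, $\|G_q-G^0\|_*\le1$ and $\|G^0\|\le3$. There is a matrix $X$, with a single nonzero entry $\pm1$ in each row, such that $\|G^0\|_*=\operatorname{tr}(XG^0)$. The matrix $XG^0$ has at most $m$ nonzero eigenvalues, each of modulus at most $3$. This proves the first claim.

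If $m=0$, then $\|G_q\|\le1/20$. For $z=\zeta/q$ we have $(\zeta-Q)P=q(zP+I-P)$, and therefore
\[
(\zeta-Q)\,P\,(z^{-1}P+I-P)=q\bigl(I-(z+z^{-1}-2)G_q\bigr).
\]
Here $\|(z+z^{-1}-2)G_q\|\le1/4$ and $\|P(z^{-1}P+I-P)\|\le3$, which gives the second claim.
\end{proof}

Put $c_1=\min(\delta_0,c_0/5)$ and $\Gamma=200N^3/c_1$. For $k\in\mathbb Z$, let $m_k$ count the singular values of $Q$ in $[2^k/\Gamma,2^k\Gamma]$. Then $\sum_km_k=O(N\log N)$. When $m_k\ge1$, define
\[
\Sigma_k=\Bigl\{\zeta:\ 2^k\le|\zeta|\le2^{k+1},\ |\arg(-\zeta)|\le\frac\pi2-\frac{c_1}{2m_k}\Bigr\}.
\]
Let $\Sigma$ be the union of these sets. Note that
\begin{equation}\label{eq:slope}
|\zeta|\le O(m_k)\,|\Re\zeta|\qquad(\zeta\in\Sigma_k).
\end{equation}

\begin{lemma}[Resolvent estimate]\label{lem:res}
If $\zeta\ne0$, $\Re\zeta\le0$, and $\zeta$ is not interior to $\Sigma$, then $\zeta-Q$ is invertible and $\|(\zeta-Q)^{-1}\|=O(N/|\zeta|)$.
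\end{lemma}

\begin{proof}
The bound passes to limits, so we may assume $\zeta\notin\Sigma$. Let $\omega=|\zeta|\in[2^k,2^{k+1}]$. If $m_k=0$, apply Lemma~\ref{lem:rank} with $q=2^k$.

Otherwise put $\delta=c_1/m_k$ and $q=\omega/\delta$. Then $[q/\Lambda,q\Lambda]\subseteq[2^k/\Gamma,2^k\Gamma]$, so $\|G_q\|_*\le4m_k<c_0/\delta$. By Lemma~\ref{lem:rot} and complex conjugation, $\|(\pm\ii\omega-Q)u\|\ge\delta\omega\|u\|$ for every $u$. Since $\zeta\notin\Sigma_k$, it is within $\delta\omega/2$ of $\ii\omega$ or $-\ii\omega$. Hence $\|(\zeta-Q)^{-1}\|\le2/(\delta\omega)$.
\end{proof}

\subsection{The truncation as a superposition of exponentials}

Fix $f\in\mathcal F_n$ and put $F=F_1-\mu I$. Define a generator $Q$ on the $N=2n$ states $\pm1,\dots,\pm n$ as follows. For $l\ne i$, state $\pm i$ jumps to $\pm\operatorname{sgn}(F_{il})\,l$ at rate $|F_{il}|$. It jumps to $\mp i$ at rate $-\frac12(F_{ii}+\sum_{l\ne i}|F_{il}|)$, which is nonnegative. Direct substitution shows that $Q(x,-x)=(Fx,-Fx)$.

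Let $\Sigma$ be the set associated with this $Q$, and put $\Sigma'=\Sigma\cup\{0\}$. By Lemma~\ref{lem:res}, all nonzero eigenvalues of $Q$ are interior to $\Sigma$. The eigenvalue $0$ is semisimple because $e^{tQ}$ is bounded. With the stochastic matrix $\Pi=\lim_{t\to\infty}e^{tQ}$, we obtain
\begin{equation}\label{eq:semigroup}
e^{tQ}=\Pi+\frac1{2\pi\ii}\int_{\partial\Sigma}e^{\zeta t}(\zeta-Q)^{-1}\,d\zeta .
\end{equation}

Say that a scalar, vector or matrix function of $t\ge0$ has \emph{mass at most $b$ on} a compact set if it equals $\int e^{\zeta t}d\nu(\zeta)$ for a measure $\nu$ on that set of total variation at most $b$. Each of the $O(N\log N)$ sets $\Sigma_k$ contributes mass $O(N)$ to \eqref{eq:semigroup}. So $e^{tF_1}$ has mass at most $B$ on $\mu+\Sigma'$, where $B\ge1$ is an absolute constant times $n^3$.

Let $\mathcal S$ be the set of sums of $D$ elements of $\Sigma'$, and put $\tau_1=\max(1,2C_2B^p)=n^{O(1)}$.

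\begin{lemma}[Tree expansion]\label{lem:tree}
Let $\|x_0\|\le R$, $\|v\|_1\le1$ and $\tau\ge1$. On the closed $D(|\mu|+2\tau)$-neighbourhood of $\mathcal S$, the function $y_D(\cdot;x_0)$ has mass at most $b(\tau)$, where
\[
b(1)=n^{O(D)},\qquad b(\tau_1)=n^{O(1)}e^{O(D)} .
\]
\end{lemma}

\begin{proof}
Let $x^{(k)}(t)$ be the coefficient of $z^k$ in the Taylor series of $x(t;zx_0)$ at $z=0$. The function $y_D(t;zx_0)$ is a polynomial of degree at most $D$ in $z$. By variation of parameters, it differs from $v^Tx(t;zx_0)$ by terms of order $z^{D+1}$. Hence $y_D=\sum_{k\le D}v^Tx^{(k)}$.

Write the degree-$d$ part of $f$ as $f_d(x,\dots,x)$, with $f_d$ multilinear of norm at most $C_2$. Then $x^{(1)}(t)=e^{tF_1}x_0$ and, for $k\ge2$,
\[
x^{(k)}(t)=\sum_{d=2}^p\ \sum_{k_1+\dots+k_d=k}\int_0^te^{(t-s)F_1}f_d\bigl(x^{(k_1)}(s),\dots,x^{(k_d)}(s)\bigr)\,ds .
\]
Unfolding this recursion gives one term for each plane tree with $k$ leaves whose internal vertices have between $2$ and $p$ children. The number $i$ of internal vertices satisfies $(k-1)/h\le i\le k-1$. Such a tree has fewer than $2k$ vertices, so there are at most $16^k$ of them.

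In a product, exponents add and mass bounds multiply. For the integral, let $\zeta\in\mu+\Sigma'$ and $\eta\in\C$. Then
\[
\int_0^te^{(t-s)\zeta}e^{s\eta}\,ds=
\begin{cases}
\dfrac{e^{\zeta t}-e^{\eta t}}{\zeta-\eta},&|\zeta-\eta|\ge\tau,\\[1em]
\displaystyle\frac1{2\pi\ii}\oint_{|\xi-\zeta|=2\tau}\frac{e^{\xi t}\,d\xi}{(\xi-\zeta)(\xi-\eta)},&|\zeta-\eta|<\tau .
\end{cases}
\]
In both cases the mass is at most $2/\tau$. The exponents are $\eta$ or points within $|\mu|+2\tau$ of $\Sigma'$. Since $0\in\Sigma'$, induction shows that the exponents of a tree with $k$ leaves lie within $k(|\mu|+2\tau)$ of sums of $k$ elements of $\Sigma'$. Its mass is at most
\[
(BR)^k(2BC_2/\tau)^i .
\]
For $\tau=1$ this is $n^{O(k)}$. For $\tau=\tau_1$ it is at most $(BR)^kB^{-hi}\le BR^k$. It remains to sum over the trees and over $k\le D$.
\end{proof}

Put $\beta=32D(|\mu|+2)$ and $\beta_j=2^j\beta$. For $j\ge0$, let $\mathcal S_j$ be the part of $\mathcal S-\beta$ in the strip $\beta_j\le-\Re\zeta<2\beta_j$. Let $\mathcal J=\{j:\mathcal S_j\ne\emptyset\}$.

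\begin{lemma}[Size of the set of exponents]\label{lem:cover}
There are numbers $1\le w_j=O(n)$, $j\in\mathcal J$, such that $|\Im\zeta|\le w_j\beta_j$ on $\mathcal S_j$ and
\[
\sum_{j\in\mathcal J}w_j=O(n\log(nD)).
\]
\end{lemma}

\begin{proof}
Write $\zeta\in\mathcal S_j$ as $\zeta_1+\dots+\zeta_D-\beta$ with $\zeta_i\in\Sigma'$, and put $\sigma=\sum_i|\Re\zeta_i|$. If $j=0$, then $\sigma<\beta$, and \eqref{eq:slope} allows $w_0=O(n)$.

If $j\ge1$, then $\beta_j/2\le\sigma\le2\beta_j$. Call $\zeta_i$ \emph{large} if $|\zeta_i|\ge\sigma/D$. At least one summand is large, and the moduli of those that are not sum to at most $\sigma$. By \eqref{eq:slope}, a large summand lies in some $\Sigma_k$ with $\sigma/(2D)\le2^k\le O(n)\sigma$. The singular values counted by $m_k$ are then within a factor $(nD)^{O(1)}$ of $\beta_j$.

Let $n_j$ count all singular values within this factor of $\beta_j$. Then $1\le m_k\le n_j$, and \eqref{eq:slope} gives $|\Im\zeta|\le\sigma+O(n_j)\sigma$. So we can take $w_j=O(n_j)$. Each of the $2n$ singular values is counted for $O(\log(nD))$ indices $j$.
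\end{proof}

\subsection{The reduced model}

\begin{lemma}[Approximating one exponential]\label{lem:exp}
Let $\xi_1,\dots,\xi_M$ lie in the open left half-plane. Let $V$ be the solution space of $\prod_i(\frac d{dt}-\xi_i)y=0$, and put $\mathcal B(s)=\prod_i\frac{s-\xi_i}{s+\bar\xi_i}$. For $\Re\zeta<0$, let $k_\zeta(t)$ be the inverse Laplace transform of
\[
s\mapsto\frac{1-\mathcal B(\zeta)/\mathcal B(s)}{s-\zeta}.
\]
Then $k_\zeta\in V$ and $\sup_{t\ge0}|e^{\zeta t}-k_\zeta(t)|\le(1+2M)|\mathcal B(\zeta)|$.
\end{lemma}

\begin{proof}
The displayed function is a polynomial of degree less than $M$ divided by $\prod_i(s-\xi_i)$, so $k_\zeta\in V$. Let $g\in V$ be the inverse Laplace transform of $1/\mathcal B-1$. Then
\[
e^{\zeta t}-k_\zeta(t)=\mathcal B(\zeta)\Bigl(e^{\zeta t}+\int_0^tg(t-s)e^{\zeta s}\,ds\Bigr).
\]
It suffices to show $\|g\|_{L^1}\le2M$, and we recall the standard argument~\cite{GCP}. Extend $g$ by zero to $t<0$. Since $|\mathcal B|=1$ on the imaginary axis, $y\mapsto y+g*y$ is unitary on $L^2(\R)$. Hence the operator on $L^2(0,\infty)$ with kernel $g(t+s)$ has norm at most $1$. Its range lies in $V$. Its singular value decomposition gives $g(t+s)=\sum_{i\le M}\psi_i(t)\chi_i(s)$, with continuous $\psi_i,\chi_i$ of $L^2$ norm at most $1$. Setting $s=t$ and applying Cauchy--Schwarz gives $\int_0^\infty|g(2t)|\,dt\le M$.
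\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
By \eqref{eq:BC} and \eqref{eq:H}, some $D=O(L)$ makes the truncation error at most $\eps/2$. We approximate $y_D$ to within $\eps/2$.

\emph{The contour.} Define the rectangles
\[
U_j=\{\zeta:\ \beta_j/2\le-\Re\zeta\le4\beta_j,\ |\Im\zeta|\le(w_j+1)\beta_j\},\qquad U=\bigcup_{j\in\mathcal J}U_j .
\]
A point $\zeta$ that is not interior to $U_j$ is at distance at least $\beta_j/2$ from $\mathcal S_j$. If $|\Re\zeta|>4\beta_j$, the distance is at least $|\Re\zeta|/2$. Therefore
\begin{equation}\label{eq:dist}
\operatorname{dist}(\zeta,\mathcal S-\beta)\ge\max(\beta/2,\,|\Re\zeta|/8)\qquad(\zeta\notin\operatorname{int}U).
\end{equation}
The eigenvalues of $F_1$ lie in $\mu+\Sigma'$. Those of $A-\beta I$ are thus within $D|\mu|<\beta/2$ of $\mathcal S-\beta$, so they are interior to $U$. Hence
\[
e^{-\beta t}y_D(t;x_0)=\frac1{2\pi\ii}\int_{\partial U}e^{\zeta t}Y(\zeta)\,d\zeta,\qquad
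Y(\zeta)=v^T(\zeta+\beta-A)^{-1}\alpha(x_0).
\]

\emph{The size of $Y$.} By Lemma~\ref{lem:tree}, $e^{-\beta t}y_D$ is represented by a measure $\nu_\tau$ of total variation at most $b(\tau)$, supported within $\tau\beta/32$ of $\mathcal S-\beta$. Taking Laplace transforms gives $Y(\zeta)=\int(\zeta-\xi)^{-1}d\nu_\tau(\xi)$ near infinity.

Let $\zeta\in\partial U$ with $|\Re\zeta|\ge\tau\beta/2$. The rectangles are symmetric about the real axis, so the vertical ray from $\zeta$ away from that axis avoids $\operatorname{int}U$. By \eqref{eq:dist}, this ray stays at distance at least $|\Re\zeta|/16$ from the support of $\nu_\tau$. The formula for $Y$ continues analytically along it, and
\[
|Y(\zeta)|\le16\,b(\tau)/|\Re\zeta| .
\]
Call $j$ \emph{slow} if $2^j<\tau_1$, and \emph{fast} otherwise. There are $O(\log n)$ slow indices. Use $\tau=1$ for slow $j$ and $\tau=\tau_1$ for fast $j$. Since $\partial U_j$ has length $O(n\beta_j)$,
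\begin{equation}\label{eq:mass}
I_j:=\int_{\partial U\cap U_j}|Y(\zeta)|\,|d\zeta|\le
\begin{cases}e^{O(L\log n)},&j\text{ slow},\\ e^{O(L+\log n)},&j\text{ fast}.\end{cases}
\end{equation}

\emph{The poles.} Cover $U_j$ by $O(w_j)$ discs of radius $\beta_j/4$, whose centres lie in $U_j$ and form a set closed under conjugation. Let $\xi_1,\dots,\xi_M$ list all the centres, repeating those of $U_j$ exactly $d_j$ times, where
\[
d_j=\lceil\kappa L\log n\rceil\quad(j\text{ slow}),\qquad d_j=\lceil\kappa(L+\log n)\rceil\quad(j\text{ fast}),
\]
and $\kappa\ge1$ is a constant. By Lemma~\ref{lem:cover},
\[
M=O\bigl(\kappa nL\log^2n+\kappa n\log(nL)(L+\log n)\bigr)=O\bigl(\kappa nL(\log L+\log^2n)\bigr).
\]
Each factor of $\mathcal B$ has modulus at most $1$ in the left half-plane. At $\zeta\in U_j$, the factor of a covering centre has modulus at most $1/4$. Thus $|\mathcal B|\le4^{-d_j}$ on $U_j$.

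\emph{The model.} Put
\[
\tilde y(t)=\frac{e^{\beta t}}{2\pi\ii}\int_{\partial U}k_\zeta(t)Y(\zeta)\,d\zeta .
\]
By Lemma~\ref{lem:exp}, on $[0,T]$ we have
\[
|y_D-\tilde y|\le e^{\beta T}(1+2M)\sum_{j\in\mathcal J}4^{-d_j}I_j .
\]
Here $\beta T=O(L)$ and $|\mathcal J|\le M\le\kappa(nL)^{O(1)}$. By \eqref{eq:mass}, the right side is at most $\eps/2$ for a large enough constant $\kappa$.

By conjugation symmetry, $\tilde y$ is real. It solves the real equation $\prod_i(\frac d{dt}-\beta-\xi_i)\tilde y=0$. Let $H$ be the companion matrix of this equation, let $\tilde v$ be the first unit vector, and let $\phi(x_0)=(\tilde y(0),\dots,\tilde y^{(M-1)}(0))^T$. Since $Y$ is linear in $\alpha(x_0)$, we have $\phi=W\alpha$. The points $\xi_i$ depend only on $F_1$, $\eps$ and the data.
\end{proof}

As a function of $\zeta$, $k_\zeta(t)$ is a polynomial of degree less than $M$ divided by $\prod_i(\zeta+\bar\xi_i)$. The rows of $W$ therefore lie in the rational Krylov space of $(A^T,v)$ with poles $\beta-\bar\xi_i$.

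\subsection{Lower bounds}

\begin{lemma}[Independent harmonics]\label{lem:harm}
There are constants $c_2,L_0>0$ with the following property. Let $Z$ have an eigenvalue $\lambda$ with $\sigma:=-\Re\lambda\ge\max(1,1/T)$, and a corresponding eigenvector $b$ with $b_1=\|b\|=1$. Suppose that $L\ge L_0$ and
\begin{equation}\label{eq:cost}
rK\log(K^r|\lambda|)\le c_2L .
\end{equation}
Suppose also that there are integers $k_1<\dots<k_J$ in $[L,K^r)$ with
\begin{equation}\label{eq:gap}
\log\frac{k_{i+1}}{k_i}\ge\frac{20\pi\sigma}{|\lambda|L}\qquad(1\le i<J).
\end{equation}
Then every linear model of accuracy $\eps$ for the observable $w$ of \eqref{eq:test} has dimension at least $J$.
\end{lemma}

\begin{proof}
Let $V\subseteq C([0,T],\C)$ be spanned by the components of $\tilde v^Te^{Ht}$. We show that $\dim V\ge J$.

\emph{Step 1: $V$ approximates each harmonic.} Put $\lambda_j=K^j\lambda$ and $\varrho=\min(R/2,1/(4C_2))$. For $z,z'\in\C^r$ of norm at most $\varrho$, let
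\[
w_{z,z'}(t)=\frac R2\,e^{\mu^-t}\exp\Bigl(\frac{C_2}r\sum_{j<r}\Bigl(\frac{z_j}{\lambda_j}e^{\lambda_jt}+\frac{z'_j}{\bar\lambda_j}e^{\bar\lambda_jt}\Bigr)\Bigr).
\]
The argument of the last exponential has modulus at most $1/2$, so $|w_{z,z'}|\le R$. Together with $u^{(j)}(t)=2\Re(z_je^{\lambda_jt}b)$, the function $w_{z,\bar z}$ forms a real solution of \eqref{eq:test} bounded by $R$. Hence $w_{z,\bar z}$ is within $\eps$ of $V$.

Let $\ell$ be a functional of norm $1$ on $C([0,T],\C)$ that vanishes on $V$. For $\|z\|\le\varrho/2$, the function
\[
\Phi(s)=\ell\bigl(w_{(1-\ii s)z/2,\ (1+\ii s)\bar z/2}\bigr)
\]
is holomorphic. It is bounded by $R$ for $|s|\le3$, and by $\eps$ on $[-3,3]$. In the upper half-disc of radius $3$, the diameter has harmonic measure $1-\frac4\pi\arctan\frac13>\frac12$ at $\ii$. We may assume $\eps\le R$. The two-constants theorem~\cite{Ransford} then gives
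\[
|\ell(w_{z,0})|=|\Phi(\ii)|\le\sqrt{R\eps}.
\]

Write an integer $0\le k<K^r$ as $\sum_j\gamma_jK^j$, with digits $0\le\gamma_j<K$. The coefficient of $z^\gamma$ in $w_{z,0}$ is
\[
\frac R2\,e^{(\mu^-+k\lambda)t}\prod_{j<r}\frac1{\gamma_j!}\Bigl(\frac{C_2}{r\lambda_j}\Bigr)^{\gamma_j}.
\]
Apply Cauchy's estimate on the polydisc of radius $\varrho/2$, use $\gamma_j!\le K^{\gamma_j}$, and take the supremum over $\ell$. By the Hahn--Banach theorem,
\[
\operatorname{dist}\bigl(e^{(\mu^-+k\lambda)t},V\bigr)\le2\sqrt{\eps/R}\,\Bigl(\frac{2rK^r|\lambda|}{\varrho C_2}\Bigr)^{rK}.
\]
By \eqref{eq:cost}, the last factor is $e^{O(c_2L)}$. For small $c_2$ and large $L_0$, the distance is at most $\eps^{1/3}$.

\emph{Step 2: the selected harmonics are independent.} Suppose $\dim V<J$. The approximants for $k_1,\dots,k_J$ are then linearly dependent. So there is a function $g(t)=\sum_ia_ie^{k_i\lambda t}$ with $\max_i|a_i|=1$ and $|g|\le Je^{|\mu|T}\eps^{1/3}$ on $[0,T]$. For $t\ge T$ we have $|g(t)|\le Je^{-L\sigma t}$. Since $\sigma\ge\max(1,1/T)$,
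\begin{equation}\label{eq:small}
\|g\|_{L^2(0,\infty)}=O(J\eps^{1/3}).
\end{equation}
Choose $i$ with $|a_i|=1$. The classical formula for the $L^2$ distance from one exponential to the span of others, which follows from Cauchy's determinant~\cite{BE}, gives
\[
\|g\|_{L^2(0,\infty)}\ge\frac1{\sqrt{2k_i\sigma}}\prod_{l\ne i}\Bigl|\frac{k_i\lambda-k_l\lambda}{k_i\lambda+k_l\bar\lambda}\Bigr| .
\]
By \eqref{eq:gap},
\[
\Bigl|\frac{k_i\lambda+k_l\bar\lambda}{k_i\lambda-k_l\lambda}\Bigr|^2
=1+\frac{\sigma^2}{|\lambda|^2\sinh^2(\frac12\log(k_i/k_l))}
\le1+\frac{(L/10)^2}{\pi^2(i-l)^2}.
\]
Each value of $|i-l|$ occurs at most twice, and $\prod_{d\ge1}(1+x^2/(\pi d)^2)=\sinh(x)/x\le e^x$ for $x>0$. Hence $\|g\|_{L^2}\ge\eps^{1/10}/\sqrt{2K^r\sigma}$. By \eqref{eq:cost}, both $J$ and $K^r\sigma$ are at most $e^{c_2L}$. For $c_2\le1/10$ and large $L_0$, this contradicts \eqref{eq:small}.
\end{proof}

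\begin{proof}[Proof of Theorem~\ref{thm:low}]
Assume $\log L\ge9$. Let $K=\lceil L^{3/4}\rceil$, and let $r$ be the least integer with $K^r\ge(nL)^{4/3}$. Then $K^r\le(nL)^3$ and, since $n\ge3$,
\[
r\le\Bigl\lceil\frac{16}9\cdot\frac{\log(nL)}{\log L}\Bigr\rceil\le n-1 .
\]
Take Example~1 with $m=\lfloor(n-1)/r\rfloor\ge n/(3r)$. Its linear part has norm $(nL)^{O(1)}$. By \eqref{eq:cycle} and $\log n\le L^{1/8}$,
\[
rK\log(K^r|\lambda|)=O\bigl(L^{3/4}\log^2(nL)/\log L\bigr)=O(L/\log L).
\]
So \eqref{eq:cost} holds when $L_0$ is large.

Put $\vartheta=200/(mL)$, $k_1=\lceil mL\rceil$ and $k_{i+1}=\lceil e^\vartheta k_i\rceil$. Let $J$ be the last index with $k_J<K^r$. We have $e^\vartheta\le k_{i+1}/k_i\le e^{2\vartheta}$. Since $\sigma/|\lambda|\le3/m$ by \eqref{eq:cycle}, condition \eqref{eq:gap} holds. Moreover,
\[
2\vartheta J\ge\log(K^r/k_1)\ge\tfrac14\log(nL).
\]
Thus $J\ge nL\log(nL)/(4800\,r)\ge c\,nL\log L$ with $c$ absolute, and Lemma~\ref{lem:harm} applies.
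\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
The upper bounds follow from Theorem~\ref{thm:up}. If $L\ge\log^8n$, the lower bounds follow from Theorem~\ref{thm:low}. For large $L_0$, this includes the case $\log L\ge\log^2n$.

If $L<\log^8n$, then $L\log L=O(\log^9n)$, and it suffices to prove $\Mn\ge n$ for $\eps<R/2$. For a large parameter $q$, consider the linear system
\[
\dot x_i=\mu^-x_i+q^{2(n-i)+1}(x_{i+1}-x_i)\quad(i<n),\qquad \dot x_n=\mu^-x_n .
\]
It belongs to $\mathcal F_n$, and $X(f)=[-R,R]^n$. Up to the factor $e^{\mu^-t}$, the first row of $e^{tF_1}$ is the law of a pure birth chain started at $1$. At time $t_i=q^{-2(n-i)-2}$, this chain is in state $i$ with probability tending to $1$ as $q\to\infty$. So for large $q$ we have $|x_1(t_i)-x_i(0)|\le R/2$ for all $i$ and all $x_0\in X(f)$.

If a model for $x_1$ has dimension less than $n$, there is $a\in\R^n$ with $\|a\|_1=1$ such that $\sum_ia_iy(t_i)=0$ for every output $y$ of the model. The initial state $x_i(0)=R\operatorname{sgn}a_i$ then has error at least $R/2$.
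\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euc}]
Take Example~2 with $r=\lfloor(n-1)/2\rfloor\ge2$ and $K=\lfloor c_3L/(n^2\log L)\rfloor$. Then $rK\log(K^r|\lambda|)=O(r^2K\log L)=O(c_3L)$, so \eqref{eq:cost} holds for a small constant $c_3$. Let the $k_i$ be all the integers in $[L,K^r)$. They satisfy $\log(k_{i+1}/k_i)\ge K^{-r}\ge\sigma/|\lambda|$, which gives \eqref{eq:gap} when $L\ge20\pi$. By Lemma~\ref{lem:harm}, the dimension is at least $K^r-L-1$. For large $L$ this exceeds $(K/2)^r$.
\end{proof}

\section{Conclusion and Further Work}\label{sec:concl}

Under the hypotheses of~\cite{BC26}, for $n\ge3$ and sufficiently high accuracy, the optimal worst-case budget for one degree-one observable has order $nL\log L$. It is attained by linear combinations of the Carleman monomials, so no other choice of lifting can improve it by more than a constant factor. The Euclidean logarithmic norm does not allow such a reduction.

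Several questions remain. We have not proved a matching lower bound for $n=2$, and at moderate accuracy our bounds differ by powers of $\log n$. We do not know whether Theorem~\ref{thm:up} holds without \eqref{eq:H}. For reachability, the main question is whether the lifting $W\alpha$ can be computed and enclosed efficiently without forming all the monomials.

\begin{thebibliography}{99}\small
\bibitem{AZSM} A.~Amini, C.~Zheng, Q.~Sun, N.~Motee. Carleman linearization of nonlinear systems and its finite-section approximations. \emph{Discrete Contin. Dyn. Syst. Ser. B}, 2025.
\bibitem{BS} Z.~Bai, D.~Skoogh. Krylov subspace techniques for reduced-order modeling of nonlinear dynamical systems. \emph{Proc. MTNS}, 2002.
\bibitem{Bor18} M.~Boreale. Algorithms for exact and approximate linear abstractions of polynomial continuous systems. \emph{Proc. HSCC}, 2018.
\bibitem{BC22} M.~Boreale, L.~Collodi. Linearization, model reduction and reachability in nonlinear ODEs. \emph{Proc. Reachability Problems}, 2022.
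\bibitem{BC26} M.~Boreale, L.~Collodi. New convergence results for Carleman linearization. arXiv:2606.24473.
\bibitem{BE} P.~Borwein, T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{Costa} P.~C.~S. Costa, P.~Schleich, M.~E.~S. Morales, D.~W. Berry. Further improving quantum algorithms for nonlinear differential equations via higher-order methods and rescaling. arXiv:2312.09518.
\bibitem{DPVW} S.~Das, M.~Pandita, U.~Varetto, J.~B. Wang. Contour-integral quantum algorithm for nonlinear dynamics. arXiv:2612.03850.
\bibitem{DD} N.~Dmitriev, E.~Dynkin. On characteristic roots of stochastic matrices. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 10, 1946.
\bibitem{Endo} K.~Endo. On the difficulty of linearizing the Allen--Cahn equation for quantum acceleration. arXiv:2612.42189.
\bibitem{FP} M.~Forets, A.~Pouly. Explicit error bounds for Carleman linearization. arXiv:1711.02552.
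\bibitem{GCP} K.~Glover, R.~F. Curtain, J.~R. Partington. Realisation and approximation of linear infinite-dimensional systems with error bounds. \emph{SIAM J. Control Optim.} 26, 1988.
\bibitem{Guettel} S.~G\"uttel. Rational Krylov approximation of matrix functions: numerical methods and optimal pole selection. \emph{GAMM-Mitt.} 36, 2013.
\bibitem{Liu} J.-P. Liu, H.~\O. Kolden, H.~K. Krovi, N.~F. Loureiro, K.~Trivisa, A.~M. Childs. Efficient quantum algorithm for dissipative nonlinear differential equations. \emph{Proc. Natl. Acad. Sci. USA} 118, 2021.
\bibitem{Ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{Szehr} O.~Szehr. Eigenvalue estimates for the resolvent of a non-normal matrix. arXiv:1305.7208.
\bibitem{UG} B.~Unger, S.~Gugercin. Kolmogorov $n$-widths for linear dynamical systems. arXiv:1806.09880.
\bibitem{Walsh} J.~L. Walsh. \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}. AMS, 1935.
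\end{thebibliography}

\end{document}
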